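# Adaptive minimax contraction of the Bayes method for the inverse scattering problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real refractive index in $\mathbb R^3$ from $N$ noisy samples of the scattering amplitude at one frequency. The index is only assumed to be measurable, to take values in a known interval $[0,M_0]$, and to equal one outside a known bounded domain. For each $1\le p\le\infty$ we give an explicit log-concave prior, depending on $N$ and $p$ but on no smoothness parameter, whose posterior satisfies an oracle inequality. Up to a negative power of $N$, its $L^p$ error is at most $2+o(1)$ times the error of low-pass filtering the true index at a frequency of order $\ln N/\ln\ln N$. With matching lower bounds, this gives the minimax rate $(\ln N/\ln\ln N)^{-\beta}$ for all Besov smoothness indices $\beta>0$ at once. We also show that the rescaled Matérn priors covered by Furuya, Kow and Wang attain the minimax Sobolev rates in $L^2$ and $L^\infty$. This holds for every smoothness at least that of their reproducing kernel Hilbert space, for truths supported where the cut-off of the prior equals one.

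**Contents.** 1. Introduction. 2. The statistical inverse scattering problem. 3. Proofs of Theorems. Appendix A. Inverse scattering problem. Appendix B. Optimality of the stability estimate. References.

## 1. Introduction

Let $D$ be a bounded smooth domain contained in the ball $B_R\subset\mathbb R^3$, and fix $\kappa>0$ and $M_0>1$. We consider refractive indices in
$$\mathcal N=\{n:\mathbb R^3\to[0,M_0]\ \text{measurable}:\ n=1\text{ outside }D\}.$$
An incident wave $e_\theta(x)=e^{\mathbf i\kappa x\cdot\theta}$, $\theta\in\mathcal S^2$, produces a total field $u_n$ such that $u_n-e_\theta$ is outgoing and
$$\Delta u_n+\kappa^2nu_n=0,\qquad u_n(x,\theta)=e_\theta(x)+\frac{e^{\mathbf i\kappa|x|}}{|x|}u_n^\infty\Big(\frac x{|x|},\theta\Big)+o(|x|^{-1}).\tag{1.1}$$
Write $G(n)=u_n^\infty$ and identify $\mathbb C$ with $\mathbb R^2$. As in [FKW24], the observations are
$$Y_i=G(n_0)(X_i)+\sigma W_i,\qquad i=1,\dots,N.\tag{1.2}$$
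Here $\sigma>0$, the $X_i$ have the uniform law $\mu$ on $\mathcal S^2\times\mathcal S^2$, the $W_i$ are standard normal in $\mathbb R^2$, and all these variables are independent. We ask how fast a posterior distribution can contract to $n_0$, and whether the best rate can be reached without knowing the regularity of $n_0$.

Furuya, Kow and Wang [FKW24, Theorem 2.4] treated rescaled Gaussian priors by the method of [MNP21, GN20, AN19]. Their priors have $C^t$ sample paths and a reproducing kernel Hilbert space (RKHS) $\mathcal H\subset H_0^s(D)$, where $t\ge2$ and $s>t+3/2$ are integers. For a truth generated by an element of $\mathcal H$ they obtained the $L^\infty$ rate
$$(\ln N)^{-\frac{2t-3}{2t+3}+\epsilon}.\tag{1.3}$$
This exponent is less than one, while their lower bound excludes only exponents above $5s/3$. They later considered randomly truncated priors in [FKW].

The rate (1.3) comes from the stability estimate of Hähner and Hohage [HH01]. Isaev and Novikov [IN13] obtained exponents that grow with the smoothness. Recently Wang and Liao [WL27] found the optimal exponent in Sobolev norms for near-field data, even without phase, and potentials in $H^s$ with integer $s\ge2$. Inserting such an estimate into the argument of [FKW24] still gives a rate fixed by the sample paths of the prior, and it says nothing about rough media. The effect of scaling a Gaussian prior in linear severely ill-posed problems is studied in [KvdVvZ13, ASZ14]. Adaptive rates for nonlinear problems with Hölder stability, up to logarithmic factors, appear in [Ada27].

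Put
$$\Lambda_N=\frac{\ln N}{\ln\ln N}.$$
We prove three results.

1. For each $p\in[1,\infty]$, one explicit prior satisfies an $L^p$ oracle inequality, uniformly over all $n_0\in\mathcal N$ (Theorem 2.1). It gives the rate $\Lambda_N^{-\beta}$ on balls of $B^\beta_{p,\infty}$ for every $\beta>0$. This includes Hölder media in the supremum norm and, for $p<\infty$, discontinuous media.
2. Under the hypotheses of [FKW24, Theorem 2.4], and for the same posterior, (1.3) improves to $\Lambda_N^{-(s-3/2)}$. If the truth lies in $H^\beta$ with $\beta>s$ and satisfies a compatibility condition with $\mathcal H$, the rate becomes $\Lambda_N^{-(\beta-3/2)}$, with no upper limit on $\beta$ (Theorem 2.4).
3. These rates are minimax optimal on Besov and Sobolev balls respectively, including the iterated logarithm (Theorem 2.6).

As in [FKW24], the priors depend on $N$. We do not claim that the multiplicative constants are optimal.

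The analytic tool is Theorem A.1. For arbitrary $n_1,n_2\in\mathcal N$, $q=n_1-n_2$ and large $K$, it gives
$$\|\hat q\|_{L^2(B_K)}\le C\min\{K^{-2}\|q\|_{L^2},K^{-1/2}\|q\|_{L^1}\}+K^{3RK}\|G(n_1)-G(n_2)\|_{L^2(\mu)}.\tag{1.4}$$
The idea of absorbing the remainders of complex geometrical optics solutions [SU87] into the left side is known; see [AS19, LST26]. The closest result is [WL27, Lemmas 3.2–3.4], which gains a factor $K^{-1}$ in $L^2$ for $H^2$ potentials. Estimate (1.4) gains $K^{-2}$ without any smoothness. This outweighs the loss $K^{3/2}$ in Bernstein's inequality, which is why every $L^p$ norm can be treated. The scale $\ln(1/\delta)/\ln\ln(1/\delta)$ for far-field data with error $\delta$ goes back to Ramm [Ram00]. It also appears for multi-frequency data in the plane in [QXZZ26].

Section 2 states the statistical results and Section 3 proves them. Appendix A proves (1.4), and Appendix B constructs the media used in the lower bounds.

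## 2. The statistical inverse scattering problem

### 2.1. Some function spaces and notations

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^3)$, $H^\beta=H^\beta(\mathbb R^3)$, and $\hat f(\xi)=\int e^{-\mathbf ix\cdot\xi}f\,\mathrm dx$. Elements of $H^s_0(D)$ are extended by zero. Constants $c,C>0$ may depend on $D,R,\kappa,M_0,\sigma$, on fixed cut-off functions, and on the fixed parameters of the statement at hand. They never depend on $N$, or on the particular medium in the class considered. The same applies to the phrase "for large $N$".

Fix a radial $\varphi\in C_c^\infty(B_1)$ with $0\le\varphi\le1$ and $\varphi=1$ on $B_{1/2}$. Let $S_K$ be the Fourier multiplier with symbol $\varphi(\xi/K)$. Define
$$E_p(n,K)=\|(I-S_K)(n-1)\|_{L^p(D)},\qquad d(n_1,n_2)=\|G(n_1)-G(n_2)\|_{L^2(\mu)}.$$
For $n\in\mathcal N$ we have $E_p(n,K)\to0$ as $K\to\infty$ if $p<\infty$, and also for $p=\infty$ if $n$ is continuous on $\mathbb R^3$.

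A *modulus* is a nonincreasing function $\omega:[1,\infty)\to(0,\infty)$ such that $K^b\omega(K)$ is nondecreasing for some integer $b\geq1$. It defines the class
$$\mathcal A_p(\omega)=\{n\in\mathcal N:\ E_p(n,K)\le\omega(K)\text{ for all }K\ge1\}.$$
By Jackson's inequality, a bound on $n-1$ in $B^\beta_{p,\infty}(\mathbb R^3)$ places $n\in\mathcal N$ in $\mathcal A_p(CK^{-\beta})$. This covers $C^\beta$ for $p=\infty$ and $H^\beta$ for $p=2$. Media of bounded variation are covered with $\beta=1/p$, $p<\infty$.

### 2.2. The posterior distribution

Let $\mathcal D_N=(Y_i,X_i)_{i\le N}$ have law $\mathbb P^N_{n_0}$. A prior $\Pi$ on $\mathcal N$ gives the posterior
$$\Pi(B\mid\mathcal D_N)=\frac{\int_Be^{\ell_N(n)}\,\mathrm d\Pi(n)}{\int e^{\ell_N(n)}\,\mathrm d\Pi(n)},\qquad\ell_N(n)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-G(n)(X_i)|^2.$$

### 2.3. Statistical convergence rates

#### 2.3.1. Priors penalizing high frequencies

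Set
$$h=N^{-1/5},\qquad K_N=\Lambda_N/(20R).$$
A cubic grid of mesh $h$ divides $D$ into $J\le Ch^{-3}$ cells of positive measure. Identify the elements of $\mathcal N$ that are constant on each cell with $[0,M_0]^J$. Let $\Pi_{N,p}$ be the probability measure on this cube with Lebesgue density proportional to
$$\exp\big(-N^{2/3}E_p(n,K_N)^2\big).\tag{2.1}$$
It is log-concave. For $p=2$ it is a Gaussian measure conditioned on $0\le n\le M_0$.

**Theorem 2.1.** *Let $1\le p\le\infty$. For large $N$ and every $n_0\in\mathcal N$, with $\mathbb P^N_{n_0}$-probability at least $1-CN^{-1/4}$,*
$$\Pi_{N,p}\Big(n:\|n-n_0\|_p>(2+CK_N^{-1/2})E_p(n_0,K_N)+N^{-1/70}\ \Big|\ \mathcal D_N\Big)\le e^{-N^{3/5}}.\tag{2.2}$$
*In particular, for every modulus $\omega$, the posterior contracts in $L^p$ at the rate $\omega(\Lambda_N)$, uniformly over $\mathcal A_p(\omega)$.*

After filtering, the mean of a single posterior works in a whole range of norms.

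**Corollary 2.2.** *Let $\bar n_{N,p}$ be the posterior mean and put $\tilde n_N=1+S_{K_N}(\bar n_{N,2}-1)$. For large $N$ and every $n_0\in\mathcal N$, with probability at least $1-CN^{-1/4}$,*
$$\begin{aligned}\|\bar n_{N,p}-n_0\|_p&\le(2+CK_N^{-1/2})E_p(n_0,K_N)+N^{-1/70},\\ \|\tilde n_N-n_0\|_{L^r(D)}&\le(1+CK_N^{-1/2})E_r(n_0,K_N)+N^{-1/70}\quad\text{for all }2\le r\le\infty.\end{aligned}$$

#### 2.3.2. Rescaled Gaussian priors

Let $\Phi:\mathbb R\to(0,M_0)$ be smooth, with $\Phi(0)=1$, $\Phi'>0$ and all derivatives bounded. The next assumption follows from the hypotheses of [FKW24, Theorem 2.4].

**Assumption 2.3.** $\Pi'$ is a centered Gaussian Borel measure on $C^2(\overline D)$ whose RKHS $\mathcal H$ embeds continuously in $H_0^s(D)$, where $s\ge4$ is an integer.

Put $\rho=N^{3/(4s+10)}$. The prior $\tilde\Pi_N$ of [FKW24] is the law of $n=\Phi\circ F$, extended by one outside $D$, where $F=F'/\rho$ and $F'\sim\Pi'$.

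**Theorem 2.4.** *Let Assumption 2.3 hold, and let $\beta\ge s$ and $M>0$. Let $n_0=\Phi\circ F_0$, where $F_0\in\mathcal H$ satisfies*
$$\|F_0\|_{\mathcal H}+\|F_0\|_{H^\beta}\le M,\qquad|\langle F_0,g\rangle_{\mathcal H}|\le M\|g\|_{H^{2s-\beta}}\quad\text{for all }g\in\mathcal H.\tag{2.3}$$
*Then for large $N$, with probability at least $1-C\rho^{-1/2}$,*
$$\tilde\Pi_N\Big(n:\|n-n_0\|_2>C\Lambda_N^{-\beta}\ \text{ or }\ \|n-n_0\|_\infty>C\Lambda_N^{-(\beta-3/2)}\ \Big|\ \mathcal D_N\Big)\le\exp\big(-\rho^{\frac{2s+2}{s+2}}\big).$$
*If $\beta=s$, the right side can be replaced by $e^{-T\rho^2}$ for any $T>0$, with $C$ depending on $T$.*

*Remark 2.5.* For $\beta=s$, every $F_0\in\mathcal H$ satisfies (2.3) for some $M$. Thus Theorem 2.4 improves [FKW24, Theorem 2.4] with the same prior, the same truths and the same exponential bound.

For $\beta>s$, consider the cut-off Whittle–Matérn prior of [GN20, Example 25]. There $\mathcal H=\{\chi f:f\in H^s\}$ with the quotient norm, where $\chi\in C_c^\infty(D)$. Let $F_0\in H^\beta$ be supported in the interior of $\{\chi=1\}$. Since $(1-\Delta)^s$ is local, $\langle F_0,f\rangle_{H^s}=\langle F_0,\chi f\rangle_{H^s}$. So $F_0$ is orthogonal to the kernel of $f\mapsto\chi f$, and $\langle F_0,g\rangle_{\mathcal H}=\langle F_0,g\rangle_{H^s}$ for $g\in\mathcal H$. Hence (2.3) holds for every such $F_0$, with $M$ a multiple of $\|F_0\|_{H^\beta}$.

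#### 2.3.3. Minimax optimality

**Theorem 2.6.** *Let $M>0$, and let the class $\mathcal F$, the exponent $p$ and the rate $r_N$ be as in one of the following cases:*

1. *$\mathcal F=\mathcal A_p(\omega)$ for a modulus $\omega$, $1\le p\le\infty$, and $r_N=\omega(\Lambda_N)$;*
2. *$\mathcal F=\{n\in\mathcal N:\|n-1\|_{\mathcal X}\le M\}$, where $\mathcal X$ is $C^\beta$, $H^\beta$ or $B^\beta_{p,\infty}$, $\beta>0$, $1\le p\le\infty$, and $r_N=\Lambda_N^{-\beta}$;*
3. *$\mathcal F=\{n\in\mathcal N:\|n-1\|_{H^\beta}\le M\}$, $\beta>3/2$, $p=\infty$, and $r_N=\Lambda_N^{-(\beta-3/2)}$.*

*Then there is $c>0$ such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde n}\ \sup_{n\in\mathcal F}\ \mathbb P_n^N\big(\|\tilde n-n\|_{L^p(D)}\ge cr_N\big)\ge\tfrac12,$$
*where the infimum runs over all estimators.*

The media in the proof are uniformly close to one and differ from one only in a prescribed ball. Composing with $\Phi^{-1}$ shows that both rates of Theorem 2.4 are optimal for the Matérn truths of Remark 2.5.

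## 3. Proofs of Theorems

Scattering amplitudes are uniformly smooth. This lets us replace the usual construction of tests by a uniform bound on the likelihood.

**Lemma 3.1.** *Let $0<\eta<1$ and $n_0\in\mathcal N$. For large $N$ there is an event of probability at least $1-CN^{-\eta/2}$ on which, for every prior $\Pi$ on $\mathcal N$ and every measurable $B$,*
$$\Pi(B\mid\mathcal D_N)\le e^{2N^\eta}\,\frac{\int_B\exp(-Nd(n,n_0)^2/4\sigma^2)\,\mathrm d\Pi(n)}{\int\exp(-3Nd(n,n_0)^2/4\sigma^2)\,\mathrm d\Pi(n)}.\tag{3.1}$$

*Proof.* In this proof Sobolev norms are taken on the four-dimensional manifold $\mathcal S^2\times\mathcal S^2$. Point masses are bounded in $H^{-3}$ there. By independence,
$$Z=\Big\|\sum_iW_i\delta_{X_i}\Big\|_{H^{-3}}+\Big\|\sum_i(\delta_{X_i}-\mu)\Big\|_{H^{-3}}$$
satisfies $\mathbb EZ^2\le CN$. So the event $Z\le N^{1/2+\eta/4}$ has the stated probability.

Let $f=G(n)-G(n_0)$ and $d=d(n,n_0)$. By Lemma A.2, $f$ is bounded in every $C^j$, uniformly in $n$ and $n_0$. Hence $\||f|^2\|_{H^3}\le C\|f\|_{H^3}$. Splitting $f$ at the frequency $N^{\eta/24}$ gives $\|f\|_{H^3}\le CN^{\eta/8}d+CN^{-1}$. Now
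$$\ell_N(n)-\ell_N(n_0)=\frac1\sigma\sum_iW_i\cdot f(X_i)-\frac1{2\sigma^2}\sum_i|f(X_i)|^2.$$
On the event above we therefore have, for all $n$ simultaneously,
$$\Big|\ell_N(n)-\ell_N(n_0)+\frac{Nd^2}{2\sigma^2}\Big|\le CZ\|f\|_{H^3}\le CN^{\frac12+\frac{3\eta}8}d+C\le\frac{Nd^2}{4\sigma^2}+N^\eta.$$
Bayes' formula gives (3.1). ∎

*Proof of Theorem 2.1.* Write $K=K_N$, $E(n)=E_p(n,K)$ and $E_0=E(n_0)\le C$. We work on the event of Lemma 3.1 with $\eta=1/2$.

**Part I: Approximation on the grid.** Let $A_h$ average a function over each cell and set it to zero outside $D$. It is a contraction on $L^p(D)$. Put $f=n_0-1$. For $v\in C^1(\overline{B_R})$,
$$\Big|\int(A_hf-f)v\Big|=\Big|\int_Df\,(A_hv-v)\Big|\le Ch\|\nabla v\|_{L^\infty(B_R)}.\tag{3.2}$$
Taking for $v$ a product of total fields, and using Lemma A.2, gives $d(1+A_hf,n_0)\le Ch$.

On $D$ we have
$$(I-S_K)A_hf=A_h(I-S_K)f+(A_h-I)S_Kf+S_K(f-A_hf).$$
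The first term has $L^p(D)$ norm at most $E_0$. The second is bounded by $ChK$. The third is bounded by $ChK^4$, by (3.2) applied to the kernel of $S_K$.

Consider the points $n\in[0,M_0]^J$ with $\|n-1-A_hf\|_\infty\le h$. They form a set of volume at least $h^J$, on which $d(n,n_0)\le Ch$ and $E(n)\le E_0+ChK^4$. On this set, therefore,
$$\frac{3N}{4\sigma^2}d(n,n_0)^2+N^{2/3}E(n)^2\le N^{2/3}E_0^2+CN^{3/5}.$$

**Part II: Localization of the posterior.** Let $B$ be the set where
$$\frac N{4\sigma^2}d(n,n_0)^2+N^{2/3}E(n)^2>N^{2/3}E_0^2+C_1N^{3/5}\ln N.$$
The normalizing constant of (2.1) cancels in (3.1). Since $J\le CN^{3/5}$, a sufficiently large $C_1$ gives
$$\Pi_{N,p}(B\mid\mathcal D_N)\le(M_0/h)^J\exp\big(2\sqrt N+CN^{3/5}-C_1N^{3/5}\ln N\big)\le e^{-N^{3/5}}.$$
Every $n\notin B$ satisfies
$$d(n,n_0)\le CN^{-1/6},\qquad E(n)\le E_0+CN^{-1/30}\sqrt{\ln N}.\tag{3.3}$$

**Part III: Inversion.** Let $n\notin B$ and $q=n-n_0$. For large $N$ we have $\ln K\le\ln\ln N$. Thus $K^{3RK}\le N^{3/20}$ and $K^{3RK}d(n,n_0)\le CN^{-1/60}$. Theorem A.1 yields
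$$\begin{aligned}\|S_Kq\|_2&\le CK^{-1/2}\|q\|_1+CN^{-1/60},\\ \|S_Kq\|_\infty&\le CK^{3/2}\|\hat q\|_{L^2(B_K)}\le CK^{-1/2}\|q\|_2+CK^{3/2}N^{-1/60}.\end{aligned}\tag{3.4}$$
Use the first line if $p\le2$ and the second if $p\ge2$. Since $q$ vanishes outside $D$, Hölder's inequality gives in both cases
$$\|S_Kq\|_{L^p(D)}\le CK^{-1/2}\|q\|_p+N^{-1/65}.$$
We also have $\|q\|_p\le\|S_Kq\|_{L^p(D)}+E(n)+E_0$. Absorbing $CK^{-1/2}\|q\|_p$ and using (3.3), we obtain
$$\|q\|_p\le(2+CK^{-1/2})E_0+CN^{-1/65}.\tag{3.5}$$
This proves (2.2). The last assertion follows because $\omega(K_N)\le C\omega(\Lambda_N)$ and $\omega(\Lambda_N)\ge\omega(1)\Lambda_N^{-b}$. ∎

*Proof of Corollary 2.2.* Integrate (3.5) against the posterior and use Jensen's inequality. The set $B$ contributes at most $Ce^{-N^{3/5}}$, because all media are bounded by $M_0$. This proves the first bound.

For $p=2$, the same argument applied to (3.4) and (3.5) gives
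$$\|S_K(\bar n_{N,2}-n_0)\|_\infty\le CK^{-1/2}E_2(n_0,K)+CN^{-1/65}.$$
Finally, $\tilde n_N-n_0=S_K(\bar n_{N,2}-n_0)-(I-S_K)(n_0-1)$, and $E_2\le CE_r$ for $r\ge2$. ∎

*Proof of Theorem 2.4.* Put $\lambda=\rho^{(s+1)/(s+2)}$. We work on the event of Lemma 3.1 with $N^\eta=\rho$.

**Part I: Prior mass.** Suppose that $\|F-F_0\|_{C^2(\overline D)}\le1$. Then $\Phi\circ F-\Phi\circ F_0$ is $F-F_0$ times a function bounded in $C^2(\overline D)$. Products of total fields are bounded in the algebra $H^2(D)$. By (A.3) and Sobolev extension,
$$d(\Phi\circ F,n_0)\le C\|\mathbb 1_D(F-F_0)\|_{H^{-2}}.\tag{3.6}$$

The unit ball of $H_0^s(D)$ has $\varepsilon$-entropy $O(\varepsilon^{-3/(s+2)})$ in $H^{-2}$ [ET96, Section 3.3]. By [LL99, Theorem 1.2], if the unit ball of the RKHS has entropy $O(\varepsilon^{-\alpha})$ with $0<\alpha<2$, then a centered ball of small radius $\varepsilon$ has Gaussian measure at least $\exp(-C\varepsilon^{-2\alpha/(2-\alpha)})$. Here $2\alpha/(2-\alpha)=6/(2s+1)$. Fernique's theorem gives $\Pi'(\|F'\|_{C^2}>\rho)\le Ce^{-c\rho^2}$. Since $\lambda=o(\rho)$, the symmetric set
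$$\mathcal E=\{F':\|\mathbb 1_DF'\|_{H^{-2}}\le\lambda^{-(2s+1)/3},\ \|F'\|_{C^2}\le\rho\}$$
has $\Pi'(\mathcal E)\ge e^{-C\lambda^2}$.

The Cameron–Martin formula gives $\Pi'(\rho F_0+\mathcal E)\ge e^{-\rho^2\|F_0\|_{\mathcal H}^2/2}\,\Pi'(\mathcal E)$. For $F\in F_0+\mathcal E/\rho$, (3.6) gives
$$Nd(\Phi\circ F,n_0)^2\le CN\rho^{-2}\lambda^{-(4s+2)/3}=C\lambda^2.$$
Take $x=C_2\lambda^2$ with $C_2\geq1$ large, or $x=T\rho^2$ for the last assertion of the theorem. For large $N$, (3.1) becomes
$$\tilde\Pi_N(B\mid\mathcal D_N)\le e^{\rho^2\|F_0\|_{\mathcal H}^2/2+x}\int_Be^{-Nd(n,n_0)^2/4\sigma^2}\,\mathrm d\tilde\Pi_N(n).\tag{3.7}$$

**Part II: Localization.** Choose $C_0$ with $\Pi'(\|F'\|_{C(\overline D)}\le C_0)\ge1/2$, and put $r^2=\rho^2\|F_0\|_{\mathcal H}^2+6x$. By Borell's inequality [GN21, Section 2.6], outside a set of prior mass at most $e^{-r^2/2}$, the function $F'$ lies within uniform distance $C_0$ of the ball of radius $r$ in $\mathcal H$. Apply (3.7) to this exceptional set and to $\{Nd(n,n_0)^2/4\sigma^2>r^2/2\}$. Each has posterior mass at most $e^{-2x}$.

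Thus, with posterior probability at least $1-e^{-x}$, there is $H\in\mathcal H$ such that
$$\|H\|_{\mathcal H}^2\le\|F_0\|_{\mathcal H}^2+6x/\rho^2,\qquad\|n-\Phi\circ H\|_\infty\le C/\rho,\qquad d(\Phi\circ H,n_0)\le C/\rho.\tag{3.8}$$
For the last bound we used $d(n,n_0)\le C\rho/\sqrt N\le C/\rho$ and Lemma A.2.

**Part III: The case $\beta=s$.** Put
$$g=H-F_0,\qquad q=\Phi\circ H-n_0,\qquad K=\frac{\Lambda_N}{(8s+20)R},\qquad y=\|g\|_{\mathcal H}+K^s\rho^{-1/2}.$$
Then $K^{3RK}\le\rho^{1/2}$ and $y\le C$. The functions $H$ and $F_0$ are bounded in $H^s$, and composition with $\Phi-1$ is Lipschitz on bounded subsets of $H^s$. Hence $\|q\|_{H^s}\le C\|g\|_{\mathcal H}$. Also $|g|\le C|q|$ pointwise, since $\Phi'>0$.

By (A.1),
$$\|q\|_2\le CK^{-2}\|q\|_2+C\rho^{-1/2}+CK^{-s}\|q\|_{H^s}.$$
Splitting the Fourier inversion integral at $|\xi|=K$ gives $\|q\|_\infty\le CK^{3/2}\|q\|_2+CK^{3/2-s}\|q\|_{H^s}$. Therefore
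$$\|q\|_2\le CK^{-s}y,\qquad\|q\|_\infty\le CK^{3/2-s}y.\tag{3.9}$$
Together with (3.8), this proves the theorem for $\beta=s$.

**Part IV: Higher smoothness.** Now $x=C_2\lambda^2$. By (3.8) and (3.9), it suffices to show that $y\le CK^{s-\beta}$. We use the identity behind source conditions for Tikhonov regularization (see [HW15]). By (3.8) and (2.3),
$$\|g\|_{\mathcal H}^2=\|H\|_{\mathcal H}^2-\|F_0\|_{\mathcal H}^2-2\langle F_0,g\rangle_{\mathcal H}\le C\rho^{-2/(s+2)}+2M\|g\|_{H^{2s-\beta}}.\tag{3.10}$$

If $\beta\le2s$, interpolation between $L^2$ and $H^s$ and (3.9) give $\|g\|_{H^{2s-\beta}}\le CK^{s-\beta}y$.

If $\beta>2s$, Taylor's formula gives $g=q/\Phi'(F_0)+O(q^2)$. The function $1/\Phi'(F_0)-1/\Phi'(0)$ is bounded in $H^\beta$. So multiplication by $1/\Phi'(F_0)$ is bounded on $H^{\beta-2s}$ and on its dual. Using (A.2) with $n_2=n_0$, and then (3.9), we find
$$\begin{aligned}\|g\|_{H^{2s-\beta}}&\le C\|\hat q\|_{L^2(B_K)}+CK^{2s-\beta}\|q\|_2+C\|q\|_\infty\|q\|_2\\&\le C(K^{2s-\beta}+\|q\|_\infty)\|q\|_2+C\rho^{-1/2}\\&\le CK^{s-\beta}y+CK^{3/2-2s}y^2+C\rho^{-1/2}.\end{aligned}$$

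In both cases (3.10) gives $y^2\le CK^{s-\beta}y+\frac12y^2+N^{-c}$ for large $N$. Hence $y\le CK^{s-\beta}$. ∎

*Proof of Theorem 2.6.* Let $L=\lceil\Lambda_N\rceil$ and $n_\pm=1\pm f$, with $f$ from Theorem B.1.

In case 1, use part (i) of that theorem with $a=c_0\omega(L)$. If $c_0$ is small, Jackson's inequality gives
$$E_p(n_\pm,K)\le Cc_0\,\omega(L)\min\{1,(L/K)^b\}\le\omega(K)\qquad\text{for all }K\ge1.$$
In case 2, use part (i) with $a=c_0L^{-\beta}$. Interpolation gives $\|f\|_{\mathcal X}\le Cc_0$. In case 3, use part (ii) with $a=c_0$.

In each case $n_\pm\in\mathcal F$ and $\|n_+-n_-\|_p\ge2cr_N$. The Kullback–Leibler divergence between $\mathbb P^N_{n_+}$ and $\mathbb P^N_{n_-}$ is
$$\frac N{2\sigma^2}d(n_+,n_-)^2\le CN(C/L)^{4L}=N^{-3+o(1)}.$$
By Pinsker's inequality their total variation distance tends to zero. The events $\{\|\tilde n-n_\pm\|_{L^p(D)}<cr_N\}$ are disjoint, so the two error probabilities sum to at least $1-o(1)$. ∎

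## Appendix A. Inverse scattering problem

**Theorem A.1.** *There are $C,K_0>0$ such that, for all $n_1,n_2\in\mathcal N$ and $K\ge K_0$, the difference $q=n_1-n_2$ satisfies*
$$\|\hat q\|_{L^2(B_K)}\le C\min\{K^{-2}\|q\|_2,K^{-1/2}\|q\|_1\}+K^{3RK}d(n_1,n_2).\tag{A.1}$$
*If also $\|n_2-1\|_{H^\beta}\le M$ with $\beta>3/2$, then, with $C$ and $K_0$ depending on $\beta$ and $M$,*
$$\|\hat q\|_{L^2(B_K)}\le CK^{-2}\big(\|q\|_\infty+K^{3/2-\beta}\big)\|q\|_2+K^{3RK}d(n_1,n_2).\tag{A.2}$$

We first record standard facts on the direct problem. Let $\Gamma(x)=e^{\mathbf i\kappa|x|}/4\pi|x|$ and $V=\kappa^2(n-1)$. For $w\in C(\overline{B_R})$, the Lippmann–Schwinger equation $u=w+\Gamma*(Vu)$ has a unique solution $u=T_nw$. Moreover,
$$u_n(\cdot,\theta)=T_ne_\theta,\qquad 4\pi G(n)(\theta',\theta)=\int Ve_{-\theta'}\,T_ne_\theta.$$
See [CCH23, Chapter 1].

**Lemma A.2.** *Uniformly in $n\in\mathcal N$ and $\theta$, the operators $T_n$ are bounded on $C(\overline{B_R})$, the fields $T_ne_\theta$ are bounded in $C^1(\overline{B_R})\cap H^2(B_R)$, and $G(n)$ is bounded in each $C^j(\mathcal S^2\times\mathcal S^2)$. With $\mathcal B(w_1,w_2)=\int(n_1-n_2)\,T_{n_1}w_1\,T_{n_2}w_2$, we have*
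$$(G(n_1)-G(n_2))(\theta',\theta)=\frac{\kappa^2}{4\pi}\mathcal B(e_\theta,e_{-\theta'}).\tag{A.3}$$

*Proof.* Convolution with $\Gamma$ maps $L^\infty(B_R)$ boundedly into $C^1(\overline{B_R})\cap H^2(B_R)$. Suppose that $\|u_i\|_{C(\overline{B_R})}=1$ and $u_i-\Gamma*(V_iu_i)\to0$ uniformly. Along a subsequence, $u_i\to u$ uniformly and $V_i\to V$ weakly-$*$, where $V$ again comes from an element of $\mathcal N$. Then $0\ne u=\Gamma*(Vu)$, which contradicts uniqueness. This bounds $T_n$. The other bounds follow from the integral equation and the smoothness of $\theta\mapsto e_\theta$.

For $u_j=T_{n_j}w_j$, the symmetry of $\Gamma$ gives
$$\int V_1u_1w_2-\int V_2u_2w_1=\int(V_1-V_2)u_1u_2.$$
The case of equal media shows that $\int V_2u_2w_1=\int V_2(T_{n_2}w_1)w_2$, and (A.3) follows. ∎

We measure remainders in the classical factorization norm of Schur multipliers [Pis01, Chapter 5]. Let $\Xi\subset\mathbb R^3$ be a ball. For $m:\mathbb R^3\times\Xi\to\mathbb C$ put
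$$\|m\|_*=\inf\Big\{\sup_x\|a(x,\cdot)\|_{L^2(\mathrm dz)}\,\sup_\xi\|b(\xi,\cdot)\|_{L^2(\mathrm dz)}:\ m(x,\xi)=\int a(x,z)b(\xi,z)\,\mathrm dz\Big\}.$$
Here $\mathrm dz$ ranges over $\sigma$-finite measures, and $a,b$ are jointly measurable. Clearly $\sup|m|\le\|m\|_*$, with equality if $m$ depends only on $x$. Disjoint unions and products of measure spaces show that $\|\cdot\|_*$ is countably subadditive and submultiplicative. Convolutions below act in the first variable.

**Lemma A.3.** *Let $f\in L^1\cap L^2$, $V\in L^2$, and let $\gamma(y,\xi)$ be measurable. Then:*

1. $\big\|\int e^{-\mathbf ix\cdot\xi}m(x,\xi)f(x)\,\mathrm dx\big\|_{L^2(\Xi)}\le(2\pi)^{3/2}\|m\|_*\|f\|_2$;
2. $\|\gamma*(Vm)\|_*\le\sup_\xi\|\gamma(\cdot,\xi)\|_2\,\|V\|_2\,\|m\|_*$;
3. *if $|\gamma(y,\xi)|\le\bar\gamma(y)$ for all $\xi$, then $\|\gamma*m\|_*\le\|\bar\gamma\|_1\|m\|_*$.*

*Proof.* Let $a,b$ factorize $m$. The integral in (1) equals $\int b(\xi,z)\,\widehat{a(\cdot,z)f}(\xi)\,\mathrm dz$. Apply Cauchy–Schwarz in $z$ and then Plancherel's theorem in $\xi$.

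For (2), factorize over the variable $(y,z)$ with the factors $V(x-y)a(x-y,z)$ and $\gamma(y,\xi)b(\xi,z)$. For (3), use the factors $\bar\gamma(y)^{1/2}a(x-y,z)$ and $\bar\gamma(y)^{-1/2}\gamma(y,\xi)b(\xi,z)$ on $\{\bar\gamma>0\}$. ∎

*Proof of Theorem A.1.* For (A.1), set $\vartheta=1$ and $I=8$. For (A.2), set $\vartheta=\|q\|_\infty+K^{3/2-\beta}$ and $I=\lceil4\beta\rceil+8$. In both cases $K^{-I/4}\le K^{-2}\vartheta$. Define $\varepsilon>0$ by $(1+4\varepsilon)^I=1.05$, and write
$$\Theta(r)=\|\hat q\|_{L^2(B_r)},\qquad Q=\min\{\|q\|_2,K^{3/2}\|q\|_1\},\qquad d=d(n_1,n_2).$$
It suffices to prove $\Theta(K)\le CK^{-2}\vartheta Q+K^{3RK}d$ for large $K$.

**Part I: Complex geometrical optics solutions.** Let $K\le2k\le1.05K$, $\tau=\sqrt{k^2-\kappa^2}$ and $\Xi=B_{2k}$. For $\xi\in\Xi$, choose measurably two orthonormal vectors $\theta_1,\theta_2$ orthogonal to $\xi$. With the upper sign for $j=1$ and the lower sign for $j=2$, put
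$$\eta_j=-\xi/2\pm\sqrt{k^2-|\xi|^2/4}\;\theta_2,\qquad\zeta_j=\eta_j\pm\mathbf i\tau\theta_1.$$
Then $|\eta_j|=k$, $\zeta_j\cdot\zeta_j=\kappa^2$ and $\zeta_1+\zeta_2=\eta_1+\eta_2=-\xi$. At the frequency $\nu-\eta_j$, the operator $-\Delta-2\mathbf i\zeta_j\cdot\nabla$ has the symbol
$$P_j(\nu)=|\nu|^2-k^2\pm2\mathbf i\tau\,\theta_1\cdot\nu.$$

The function $k^{-2}|P_j(k\nu)|$ is comparable to the distance from a unit circle on bounded sets, and to $|\nu|^2$ at infinity. Hence $\|1/P_j\|_r\le C_rk^{3/r-2}$ for $3/2<r<2$. Let $g_j$ be Faddeev's fundamental solution, given by $\hat g_j(\nu-\eta_j)=1/P_j(\nu)$. Put $\gamma_j=\chi g_j$, where $\chi\in C_c^\infty$ equals one on $B_{4R}$. The Hausdorff–Young inequality with $r=12/7$ gives
$$\|\gamma_j\|_2\le C\|g_j\|_{12/5}\le Ck^{-1/4}.$$

Write $\mathcal R_j[V]m=\gamma_j*(Vm)$. By Lemma A.3(2), the series $m_j=\sum_{i\ge0}\mathcal R_j[V_j]^i1$ converges for large $K$, and
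$$m_j=1+\gamma_j*(V_jm_j),\qquad\|m_j-1\|_*\le CK^{-1/4}.\tag{A.4}$$
For $x\in B_{3R}$ the cut-off $\chi$ does not affect this convolution. So $u_j=e^{\mathbf i\zeta_j\cdot x}m_j$ solves $(\Delta+\kappa^2n_j)u_j=0$ in $B_{3R}$.

**Part II: Use of the far field.** The function $w_j=u_j-\Gamma*(V_ju_j)$ solves the free Helmholtz equation in $B_{3R}$, and $u_j=T_{n_j}w_j$ on $B_R$. On $B_{eR}$ we have $|w_j|\le Ce^{eRk}$. Expand either function as
$$w=\sum_{\ell\geq0} w^{(\ell)},\qquad w^{(\ell)}(x)=\mathrm j_\ell(\kappa|x|)\,\mathcal Y_\ell(x/|x|)=\frac1{4\pi\mathbf i^\ell}\int_{\mathcal S^2}e_\theta(x)\,\mathcal Y_\ell(\theta)\,\mathrm d\theta.$$
Here $\mathcal Y_\ell$ is a spherical harmonic of degree $\ell$, and the last equality is the Funk–Hecke formula.

The spherical Bessel function satisfies $\mathrm j_\ell(t)=t^\ell(1+O(1/\ell))/(2\ell+1)!!$, uniformly for bounded $t$. Orthogonality in $L^2(B_{eR})$ therefore gives
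$$\|\mathcal Y_\ell\|_{L^2(\mathcal S^2)}\le Ce^{eRk}(\ell+1)^{1/2}\frac{(2\ell+1)!!}{(e\kappa R)^\ell}\le e^{eRk}C^{\ell+1}\ell!.$$
Since $\sup|\mathcal Y_\ell|\le C(\ell+1)^{1/2}\|\mathcal Y_\ell\|_{L^2}$, we also get $\sup_{B_R}|w^{(\ell)}|\le C(\ell+1)e^{eRk-\ell}$.

Let $L=\lceil2.9RK\rceil$. For $\ell+\ell'\le L$, bound $\mathcal B(w_1^{(\ell)},w_2^{(\ell')})$ by (A.3) and the estimate for $\|\mathcal Y_\ell\|_{L^2}$. For $\ell+\ell'>L$, use the supremum bounds and Lemma A.2. Summing, and using $2eRk<2.86RK$, we obtain
$$\Big|\int qu_1u_2\Big|\le Ce^{2eRk}\big(L^3e^{-L}\|q\|_1+C^LL!\,d\big)\le e^{-RK/30}\|q\|_1+K^{2.95RK}d.\tag{A.5}$$

**Part III: The high frequencies of $m_j$.** Take $\psi\in C_c^\infty(B_{1+2\varepsilon})$ equal to one on $B_{1+\varepsilon}$. Define
$$\widehat{\gamma_j^\sharp}(\nu-\eta_j)=(1-\psi(\nu/k))\,\hat\gamma_j(\nu-\eta_j),\qquad m_j^\sharp=\gamma_j^\sharp*(V_jm_j),\qquad m_j^\flat=m_j-m_j^\sharp.$$
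We claim that
$$\|m_j^\sharp\|_*\le CK^{-2}\vartheta.\tag{A.6}$$

We have $\hat\gamma_j(\nu-\eta_j)=(2\pi)^{-3}(\hat\chi*P_j^{-1})(\nu)$. Split $P_j^{-1}$ with a smooth cut-off at scale $k$ that equals one for $|\nu|\le(1+\varepsilon/3)k$ and vanishes for $|\nu|\ge(1+\varepsilon/2)k$.

- The inner piece has $L^1$ norm at most $Ck$. Since $\hat\chi$ is a Schwartz function, its convolution with $\hat\chi$ decays faster than any power of $|\nu|$ on $|\nu|\ge(1+\varepsilon)k$, together with all derivatives.
- The $\alpha$-th derivative of the outer piece is bounded by $C_\alpha(k+|\nu|)^{-2-|\alpha|}$. Convolution with $\hat\chi$ preserves these bounds.

Thus $\widehat{\gamma^\sharp_j}(\nu-\eta_j)$ is a symbol of order $-2$ supported in $|\nu|\ge k$, uniformly in $k$ and $\xi$. A dyadic decomposition and integration by parts give
$$|\gamma_j^\sharp(y,\xi)|\le\bar\gamma(y):=C\sum_{i\ge0}2^ik\,(1+2^ik|y|)^{-4},\qquad\|\bar\gamma\|_1\le Ck^{-2}.$$
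When $\vartheta=1$, Lemma A.3(3) now proves (A.6).

In the smooth case put $U=S_{\varepsilon k/I}V_2$. Then $\|V_j-U\|_2+\|V_j-U\|_\infty\le C\vartheta$ for $j=1,2$. Let $m_j^0=\sum_{i<I}\mathcal R_j[U]^i1$. Telescoping and Lemma A.3(2) give
$$\|m_j-m_j^0\|_*\le C\vartheta+CK^{-I/4}\le C\vartheta,$$
and hence $\|V_jm_j-Um_j^0\|_*\le C\vartheta$. Each term of $Um_j^0$ contains at most $I$ factors $U$. So its Fourier transform in $x$ is supported in $\overline{B_{\varepsilon k}}$, where $\widehat{\gamma_j^\sharp}$ vanishes. Therefore $m_j^\sharp=\gamma_j^\sharp*(V_jm_j-Um_j^0)$, and (A.6) again follows from Lemma A.3(3).

**Part IV: Iteration.** By (A.4), $e^{\mathbf i\eta_j\cdot x}m_j^\flat$ is bounded and its spectrum lies in $\overline{B_{(1+2\varepsilon)k}}$. So the spectrum of $e^{-\mathbf i\xi\cdot x}m_1^\flat m_2^\flat$ lies in $\overline{B_{2(1+2\varepsilon)k}}$.

Write $q=q^\flat+q^\sharp$, where $\widehat{q^\flat}=\psi_1(\cdot/2k)\hat q$ and $\psi_1\in C_c^\infty(B_{1+4\varepsilon})$ equals one on $B_{1+3\varepsilon}$. Then $\|q^\sharp\|_r\le C\|q\|_r$ for $r=1,2$. By the separation of spectra, $\int e^{-\mathbf i\xi\cdot x}q^\sharp m_1^\flat m_2^\flat\,\mathrm dx=0$. Consequently, for $\xi\in\Xi$,
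$$\int qu_1u_2=\hat q(\xi)+\int e^{-\mathbf i\xi\cdot x}q^\flat(m_1m_2-1)\,\mathrm dx+\int e^{-\mathbf i\xi\cdot x}q^\sharp(m_1m_2-m_1^\flat m_2^\flat)\,\mathrm dx.$$

Take norms in $L^2(\Xi)$. By Lemma A.3(1) and (A.4), the term with $q^\flat$ contributes at most $CK^{-1/4}\Theta(2k(1+4\varepsilon))$. By (A.4) and (A.6),
$$\|m_1m_2-m_1^\flat m_2^\flat\|_*\le CK^{-2}\vartheta.$$
So the term with $q^\sharp$ contributes at most $CK^{-2}\vartheta\|q\|_2$ by Lemma A.3(1), and at most $CK^{-2}\vartheta K^{3/2}\|q\|_1$ by the pointwise bound. With (A.5) and $\|q\|_1\le CQ$, we arrive at
$$\Theta(2k)\le CK^{-1/4}\,\Theta(2k(1+4\varepsilon))+CK^{-2}\vartheta Q+CK^{3/2+2.95RK}d.$$

Apply this with $2k=K(1+4\varepsilon)^i$ for $i=0,\dots,I-1$. The term left over is at most
$$CK^{-I/4}\Theta(1.05K)\le CK^{-2}\vartheta Q.$$
Finally, $CK^{3/2+2.95RK}\le K^{3RK}$ for large $K$. ∎

## Appendix B. Optimality of the stability estimate

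The instability estimates in [Isa13, FKW24] use Mandache's entropy method [Man01] and lose a factor $5/3$ in the exponent. Sharp exponents for near-field data are obtained in [WL27] from angular oscillation. We use radial media and the Borsuk–Ulam theorem, which also handles the supremum norm on Sobolev balls. The theorem is used in the form that a continuous odd map from the unit sphere of $\mathbb R^{L+1}$ to $\mathbb R^L$ has a zero.

**Theorem B.1.** *Fix an open ball $B\subset D$ and $\beta>3/2$. There is $a_0>0$ such that, for $0<a\le a_0$ and every integer $L\ge1$, each of the following holds for some real $f$ supported in $B$ with $1\pm f\in\mathcal N$ and*
$$d(1+f,1-f)\le(C/L)^{2L}.\tag{B.1}$$

*(i) $f$ is smooth, $\|\partial^\alpha f\|_\infty\le C_\alpha aL^{|\alpha|}$ for all $\alpha$, and $\|f\|_1\ge ca$.*

*(ii) $\|f\|_{H^\beta}\le Ca$ and $\|f\|_\infty\ge caL^{3/2-\beta}$.*

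*The constants do not depend on $a$ or $L$.*

*Proof.* Choose a closed ball in $B$ whose radius $r_0$ makes $\varepsilon_0=2\kappa^2r_0^2\le1$ small. Use coordinates in which it is the unit ball. This changes norms only by fixed factors.

**Part I: Reduction to $L$ real equations.** Let $f$ be real, radial, continuous and supported in $\overline{B_1}$, with $|f|\le\min\{1,M_0-1\}$. The regular solutions of degree $\ell$ for the medium $1\pm f$ are $|x|^\ell\phi_\ell^\pm(|x|)\mathcal Y_\ell(x/|x|)$, where
$$\phi''+\frac{2\ell+2}r\phi'+\kappa^2r_0^2(1\pm f)\phi=0,\qquad\phi(0)=1.$$
Integrating twice gives
$$\phi^\pm_\ell(r)=1-\kappa^2r_0^2r^2\iint_{0<v<t<1}t^{2\ell}\,v\,(1\pm f(rv))\,\phi_\ell^\pm(rv)\,\mathrm dv\,\mathrm dt.$$
Iterate this equation and multiply the two resulting series. For $r\le1$ we get
$$\phi_\ell^+\phi_\ell^-(r)=1+\sum_{i\ge1}\int_{(0,1)^i}(t_1\cdots t_i)^{2\ell}c_i(r,t)\,\mathrm dt,\qquad|c_i(r,t)|\le(i+1)\prod_{j=1}^i\frac{\varepsilon_0t_j^2}2,\tag{B.2}$$
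where the $c_i$ do not depend on $\ell$. This is a version of the classical transformation operator representation; compare [Sim99].

The numbers
$$I_\ell(f)=\int f\,|x|^{2\ell}\phi_\ell^+\phi_\ell^-\,\mathrm dx$$
are real, odd in $f$, and continuous in $f$ for the supremum norm. We claim that (B.1) holds if $I_\ell(f)=0$ for $0\le\ell<L$.

Expand both plane waves in (A.3) in spherical harmonics about the center of the ball. The components of degree $\ell$ are bounded by $C^{\ell+1}/\ell!$. By rotational symmetry, $T_{1\pm f}$ maps them to regular solutions of degree $\ell$. Terms with different degrees vanish by orthogonality. Terms with equal degrees $\ell<L$ are multiples of $I_\ell(f)$. The rest sum to at most $\sum_{\ell\ge L}C^{2\ell+2}/(\ell!)^2\le(C/L)^{2L}$, which proves the claim.

By the Borsuk–Ulam theorem, every odd continuous family of such functions $f$, indexed by the unit sphere of an $(L+1)$-dimensional space, has a member with $I_0(f)=\dots=I_{L-1}(f)=0$.

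**Part II: Proof of (i).** Let $P$ range over the unit sphere of the real polynomials in one variable of degree at most $L$. The $(L+1)$-st smallest of $|P(1)|,\dots,|P(2L)|$ is positive and continuous in $P$. It is therefore at least some $\delta_L>0$. Put
$$a_j(P)=\max\{-1,\min\{1,P(j)/\delta_L\}\}.$$
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le1$, and set
$$f_P(x)=a\sum_{j=1}^{2L}a_j(P)\,\psi(4L|x|-2L-j+1).$$
This family is odd and continuous. The summands have disjoint supports in $\{1/2<|x|<1\}$, and at least $L$ of the coefficients have modulus one. So every $f_P$ satisfies (i), and Part I selects one satisfying (B.1).

**Part III: Proof of (ii).** Let $w_\gamma=(1-|x|^2)_+^\gamma$, $b=\lceil\beta\rceil$ and $w=w_{2b}$. Write $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\,\mathrm dx)$.

We first need a Bernstein inequality. For $\gamma>0$, the operator
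$$-w_\gamma^{-1}\operatorname{div}\big(w_\gamma(\mathrm{Id}-xx^T)\nabla\,\cdot\,\big)=-\Delta+(x\cdot\nabla)(x\cdot\nabla+2\gamma+3)$$
is symmetric in $L^2(w_\gamma)$ on the polynomials of degree at most $m$. Its eigenvalues there are $j(j+2\gamma+3)$, $j\le m$. Hence $\int w_{\gamma+1}|\nabla Q|^2\le Cm^2\int w_\gamma Q^2$ for such polynomials $Q$.

If $|\alpha'|+|\alpha''|\le b$, then $|\partial^{\alpha'}w|^2\le Cw_{2b+|\alpha''|}$. Leibniz's rule therefore gives $\|wQ\|_{H^b}\le Cm^b\|Q\|_w$ for $m\geq1$. Interpolating with $\|wQ\|_2\le\|Q\|_w$, we obtain
$$\|wQ\|_{H^\beta}\le Cm^\beta\|Q\|_w.\tag{B.3}$$

Let $p_j$ be the orthonormal polynomials in $|x|^2$ for $\langle\cdot,\cdot\rangle_w$. They are multiples of the Jacobi polynomials $P_j^{(1/2,2b)}(1-2|x|^2)$. These have value comparable to $(j+1)^{1/2}$ at $x=0$ and norm comparable to $(j+1)^{-1/2}$ [Sze75, (4.1.1), (4.3.3)]. Thus $|p_j(0)|$ is comparable to $j+1$. Let $Z$ be the normalization of $\sum_{L\le j<2L}p_j(0)p_j$, and let $\mathcal P=\operatorname{span}\{p_j:j<L\}$. Then
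$$Z\perp\mathcal P,\qquad Z(0)\ge cL^{3/2},\qquad|P(0)|\le CL^{3/2}\|P\|_w\quad(P\in\mathcal P).\tag{B.4}$$

Consider $f=aL^{-\beta}wQ$, where $Q=P+zZ$ ranges over the unit sphere of $\mathcal P\oplus\mathbb RZ$. By (B.3) with $m=4L$, we have $\|f\|_{H^\beta}\le Ca$. By Sobolev embedding, Part I applies when $a_0$ is small. Fix a member with $I_\ell(f)=0$ for all $\ell<L$.

Define a linear map on $\mathcal P$ by $\mathcal T|x|^{2\ell}=|x|^{2\ell}\phi_\ell^+\phi_\ell^-$. The equations $I_\ell(f)=0$ say that $Q\perp\mathcal T\mathcal P$. By (B.2),
$$(\mathcal TP-P)(x)=\sum_{i\ge1}\int_{(0,1)^i}P(t_1\cdots t_i\,x)\,c_i(|x|,t)\,\mathrm dt.$$
Since $w$ is radially decreasing, $\|P(t\,\cdot)\|_w\le t^{-3/2}\|P\|_w$ for $0<t<1$. Minkowski's inequality gives
$$\|\mathcal TP-P\|_w\le\sum_{i\ge1}(i+1)(\varepsilon_0/3)^i\|P\|_w\le2\varepsilon_0\|P\|_w.$$
It follows that
$$\|P\|_w^2=\langle Q,P-\mathcal TP\rangle_w\le2\varepsilon_0\|P\|_w.$$
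Hence $\|P\|_w\le2\varepsilon_0$ and $z^2\ge1-4\varepsilon_0^2$. The constants in (B.4) depend only on $b$. If $r_0$ was chosen small enough, (B.4) therefore gives $|Q(0)|\ge\frac c2L^{3/2}$. Since $w(0)=1$, this proves (ii). ∎
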